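# ALMOST GLOBAL STABILITY OF THE OSCILLATIONS OF A RELAY SYSTEM WITH ANY NUMBER OF APERIODIC LINKS AND DEAD TIME

Claude

*Autonomous unpublished manuscript*

The paper considers a two-position relay, possibly asymmetric and with hysteresis, in a loop with a dead time and $n\ge2$ first-order lags, one of which may be an integrator. Each relay position is assumed able to drive the output past the switching level. The case $n=2$ with neither dead time nor hysteresis is excluded. It is proved that the system has exactly one stable self-oscillation, which is approached exponentially from rest and from an open set of initial states of full measure. For a symmetric relay, a stability criterion is obtained for simple symmetric forced oscillations at frequencies up to the first zero of the imaginary part of Tsypkin's characteristic. For weak sinusoidal inputs near the natural frequency, his critical amplitude is shown to be the exact threshold of entrainment from these initial states.

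Tsypkin [1] obtains the frequency characteristics of a relay servo from the response of its linear part to a square wave. The same response gives an equation for the frequencies of self-oscillation [2]. These calculations are exact, but they only supply candidates for the steady motion. They do not tell us which candidate, if any, the system approaches after it is switched on. Relay tuning of regulators [3] presupposes an answer to this question. For arbitrary linear parts there is no simple answer, since several stable cycles may coexist [4, 5].

Global results are known for first-order systems with dead time [6], for three lags with an ideal relay [7], and for particular nonminimum-phase plants [8, 9]. Matrix inequalities can certify global stability for a plant with given numerical parameters [10]. The recent paper [11] uses total positivity to obtain existence conditions and period bounds in discrete time. For cascades with a smooth monotone nonlinearity there are Poincaré–Bendixson theorems [12, 13], but these do not give uniqueness of the cycle. The uniqueness results of [14] concern loops with a relay after every link.

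For one relay and a cascade of arbitrary length, I know of no earlier proof, for all parameter values, of either uniqueness or local stability of the principal cycle. Both are proved here, together with convergence from almost every initial state.

## 1. Posing of the Problem

Let the linear part have the transfer function

$$K(p)=\frac{e^{-p\tau}}{(p+a_1)\cdots(p+a_n)},\qquad n\ge2,\quad \tau\ge0,\quad a_1,\dots,a_{n-1}>0,\quad a_n\ge0. \tag{1}$$

Multiple poles are allowed, and a positive gain is absorbed in the relay levels. The equations are

$$\dot x_1=-a_1x_1+u(t-\tau),\qquad \dot x_i=-a_ix_i+x_{i-1}\quad(2\le i\le n),\qquad z=x_n, \tag{2}$$

or briefly $\dot x=Bx+e_1u(t-\tau)$.

The relay output $u$ takes the values $u_-<u_+$. We put $\Delta=u_+-u_-$ and $Q=a_1\cdots a_n$. Given an external input $f$, the relay goes to $u_-$ when $z-f$ rises to $\kappa$, and to $u_+$ when $z-f$ falls to $-\kappa$. Here $\kappa\ge0$. A constant set point or load is removed by shifting $x$ and $u$.

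We assume:

**(A)** $u_-<-Q\kappa$ and $Q\kappa<u_+$.

**(B)** $n\ge3$, or $\tau>0$, or $\kappa>0$.

Condition (A) says that, for $f=0$, the relay cannot stay in one position forever. If (B) fails, the unforced system is a damped second-order system whose energy decreases, and it has no self-oscillation.

Initial data consist of a piecewise constant prehistory of $u$ on $[-\tau,0)$, a relay position, and a vector $x(0)$. This vector lies in the half-space $z<\kappa+f(0)$ if the position is $u_+$, and in $z>-\kappa+f(0)$ if it is $u_-$. A motion *starts from rest* if the prehistory is constant and $x(0)$ is an equilibrium of (2) for that constant.

We denote the switching instants by $t_1<t_2<\cdots$ and put $t_0=0$. A switching is *transversal* if $\dot z\ne\dot f$ at that instant.

## 2. Self-Oscillations

In this section $f=0$. We call the switching at $t_k$ *slow* if it is transversal, if $t_k-t_{k-1}>\tau$, and if no two of the derivatives $\dot x_i(t_k-0)$ have opposite signs. Thus the reversal caused by the preceding switching has passed through every link.

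**Theorem 1.** *Under (A) and (B) there is, up to a time shift, exactly one periodic motion $x^*(t)$ with slow switchings. It switches twice per period, and all its multipliers except the trivial one lie inside the unit circle. Every motion that has one slow switching has only slow switchings afterwards, and satisfies*

$$|x(t)-x^*(t+\theta)|\le Ce^{-\nu t} \tag{3}$$

*for some $C$ and $\theta$, where $\nu>0$ depends only on the system. This applies in particular to every motion starting from rest.*

We call $x^*$ the *basic cycle*. A long cascade or a dead time may also produce faster periodic motions, so one cannot expect (3) for all initial data.

**Theorem 2.** *Assume (A) and (B), and fix any prehistory and initial relay position. The vectors $x(0)$ that lead, through finitely many transversal switchings, to a slow switching form an open set of full Lebesgue measure in the admissible half-space. Hence (3) holds for almost every $x(0)$, and no periodic motion other than the basic cycle is orbitally stable.*

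The proofs, in Appendices I and II, rest on three facts.

1. The states at slow switchings lie in a simplex on which the return map preserves the coordinatewise order.
2. Every fixed point of this map has index $+1$. The relevant determinant splits into a sum over the links, and every term is nonnegative.
3. Along a motion that never becomes slow, two successive switching instants depend on the initial state with an exponentially growing Jacobian. On suitable planes this dependence is one-to-one, and its range grows only polynomially.

Several tools are borrowed. Positivity of minors comes from the theory of totally positive systems [15], and the counting of sign changes from [12, 13]. Monotone return maps were used in [14], and the passage from index to uniqueness in [16]. Theorem 2 has predecessors for scalar delay equations in [6, 17]. Its lower bound for minors was suggested by the noncolliding-path interpretation of [18].

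## 3. Forced Oscillations and Frequency Characteristics

Let the relay be symmetric, $u_\pm=\pm U$. Let $\tilde z$ be the response of the linear part to the square wave of half-period $h=\pi/\omega$ that equals $U$ on $(0,h)$, normalized by $\tilde z(t+h)=-\tilde z(t)$. Tsypkin's characteristic $J$ and the critical amplitude satisfy

$$\operatorname{Im}J(\omega)=-\tilde z(\pi/\omega),\qquad A_{cr}(\omega)=|\operatorname{Im}J(\omega)+\kappa|.$$

Let $\omega^*$ be the least positive zero of $\operatorname{Im}J$, with $\omega^*=\infty$ if there is none. We call an oscillation *simple* if $x(t+h)=-x(t)$ and there is exactly one switching per half-period, which is transversal.

**Theorem 3.** *Let the relay be symmetric.*

*a) Under (A) and (B), the basic cycle is simple, and its frequency $\omega_0$ is the least positive root of $\operatorname{Im}J(\omega)=-\kappa$.*

*b) Conditions (A) and (B) are not needed in this part. Let $\omega\le\omega^*$, and let $f$ be continuous with $f(t+\pi/\omega)=-f(t)$. Suppose there is a simple forced oscillation, and that $f$ is continuously differentiable near its switching instants. The oscillation is exponentially stable if $\dot f>0$ at the switchings to $+U$, and unstable if $\dot f<0$ there.*

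*c) Assume (A) and (B). Fix initial data whose unforced motion reaches a slow switching through transversal switchings. There is an $\varepsilon>0$, depending on these data, with the following property. If $f=A\sin(\omega t+\varphi)$, $0<A<\varepsilon$ and $|\omega-\omega_0|<\varepsilon$, then the output tends to a $2\pi/\omega$-periodic function if and only if $A\ge A_{cr}(\omega)$.*

Part b) places no restriction on the amplitude. For a sinusoidal input with $A>A_{cr}$, the switching equation has two solutions, with opposite signs of $\dot f$. Part b) therefore identifies the stable branch of the frequency characteristic for $\omega\le\omega^*$. The absence of extra switchings must still be checked. The proof is in Appendix III.

**Example.** The first system computed in [1] has an ideal relay and

$$K(p)=\frac{k_1}{p(T_1p+1)(T_2p+1)}.$$

Conditions (A) and (B) hold for all positive $k_1,T_1,T_2$. They continue to hold if lags, dead time or hysteresis are added. The second system of [1] has $T_2=0$. There $\omega^*=\infty$, so Theorem 3b applies at every frequency.

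## SUMMARY

For the linear parts (1), under (A) and (B), the relay system has a single stable self-oscillation. It is reached from rest and from almost every initial state. For a symmetric relay it is given by the lowest-frequency solution of Tsypkin's equation. Linear parts with zeros or complex poles, and relays with a dead zone, are not covered. Convergence from distant states under forcing is proved only for weak sinusoidal inputs near the natural frequency.

## APPENDIX I. Proof of Theorem 1

Inequalities between vectors are componentwise. We have $e^{Bt}\ge0$ for $t\ge0$, and all components of $G(t)=e^{Bt}e_1$ are positive for $t>0$. The impulse response is $g(t)=G_n(t-\tau)$ for $t>\tau$, and zero otherwise.

### a) Variations and their minors

Between jumps, a variation $v$ of the motion satisfies $\dot v=Bv$. A transversal switching at $t_k$ is displaced by $-v_n/(\dot z-\dot f)$. Consequently $v_1$ receives at time $t_k+\tau$ the pulse

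$$\eta_k=-\gamma_kv_n(t_k),\qquad \gamma_k=\Delta/|\dot z(t_k)-\dot f(t_k)|.$$

We say that this pulse is *emitted* at $t_k$, is then *pending*, and *arrives* at $t_k+\tau$. If $\tau=0$, arrival follows emission at once. The *string* of $v$ is the list of pending pulses, youngest first, followed by $v_1,\dots,v_n$.

For two variations put $m_{ij}=v_iv'_j-v_jv'_i$, where entry $i$ precedes entry $j$, and $m_{ii}=0$. Direct calculation gives three rules.

- Between events,
$$\dot m_{ij}=-(a_i+a_j)m_{ij}+m_{i-1,j}+m_{i,j-1}. \tag{I.1}$$
Here $a_i=0$ for a pulse. The term with $i-1$ occurs only if $i\in\{2,\dots,n\}$, and likewise for $j$.
- At the emission of a pulse $o$, we have $m_{oj}=\gamma_km_{jn}$.
- At an arrival, the minors involving the pulse and a third entry are added to those involving entry 1 and that entry.

Each rule preserves nonnegativity, and the usual comparison principle holds for (I.1).

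**Lemma 1.** *For $v\ge0$ and $t>\tau$, the ratio $R_i^v(t)=(e^{Bt}v)_i/G_i(t-\tau)$ is nondecreasing in $i$ and nonincreasing in $t$. If $v_n>0$, then $R_n^v>R_{n-1}^v$.*

*Proof.* Replacing $v$ by $e^{B\tau}v$, we may take $\tau=0$. The minors of $G(t)$ and $e^{Bt}v$ start from $m_{1j}=v_j$, with all others zero. By (I.1) they stay nonnegative, and $m_{n-1,n}>0$ for $t>0$ if $v_n>0$. This proves the statements about $i$. Finally, $\dot R_1=0$ and $\dot R_i=-m_{i-1,i}/G_i^2$ for $i\ge2$. ∎

### b) The return map

At a slow switching to $u_-$, the state belongs to

$$\Sigma_+=\{x:\ x_n=\kappa,\ \ Bx+u_+e_1\ge0\}.$$

This is a compact simplex with coordinates $x_1,\dots,x_{n-1}\ge0$. Its least element is $x_i=\kappa a_{i+1}\cdots a_n$, and its greatest element is $x_i=u_+/(a_1\cdots a_i)$. Similarly, let $\Sigma_-=\{x_n=-\kappa,\ Bx+u_-e_1\le0\}$.

**Lemma 2.** *Let $x(0)=x\in\Sigma_+$, with $x\ne0$ if $\kappa=\tau=0$. Let the input of the first link be $u_+$ until time $\tau$ and $u_-$ afterwards. Then $z(t)=-\kappa$ has exactly one positive root $h$. We have $h>\tau$ and $\dot x_i(h)<0$ for all $i$. The map $P_+x=x(h)$ is smooth, and the matrix $-DP_+$ is nonnegative. It is strictly positive at interior points of $\Sigma_+$.*

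*Proof.* Put $w=Bx+u_+e_1\ge0$. By (A), $w\ne0$. We have $\dot x=e^{Bt}w$ for $t<\tau$, and

$$\dot x_i(t)=G_i(t-\tau)\,[R_i^w(t)-\Delta]\qquad(t>\tau). \tag{I.2}$$

For small $t>0$ we have $z>-\kappa$. This is clear if $\kappa>0$ or $\tau>0$. In the remaining case it follows from

$$z(t)=\sum_{j=1}^{n-1}x_j\phi_j(t)-|u_-|\phi_0(t),\qquad \phi_j(t)=\frac{t^{n-j}}{(n-j)!}\,(1+O(t)), \tag{I.3}$$

where $\phi_j=(e^{Bt}e_j)_n$ for $j\ge1$, and $\phi_0=\int_0^t\phi_1$.

By (A), $z$ eventually falls below $-\kappa$. By (I.2) and Lemma 1, once $\dot z$ is negative it stays negative. The root is therefore unique and simple, and exceeds $\tau$. Moreover $R_i^w(h)\le R_n^w(h)<\Delta$, so all $\dot x_i(h)$ are negative. Smoothness follows from the implicit function theorem.

Let $v\ge0$, $v\ne0$ and $v_n=0$. Put

$$c_i=\frac{(e^{Bh}v)_i}{|\dot x_i(h)|}=\frac{R_i^v(h)}{\Delta-R_i^w(h)}.$$

The variation of $h$ is $c_n$, so $-(DP_+v)_i=|\dot x_i(h)|(c_n-c_i)$. By Lemma 1, $c_i$ is nondecreasing in $i$. At interior points $w_n>0$, and since $R_n^v>0$, we get $c_n>c_i$ for $i<n$. ∎

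Define $P_-$ symmetrically and put $P=P_-P_+$. Then $P$ takes values in the interior of $\Sigma_+$, and $DP\ge0$. Since its domain is convex, $P$ preserves order.

### c) The index of a fixed point

**Lemma 3.** *At every fixed point of $P$, $\det(I-DP)>0$.*

*Proof.* Let the corresponding periodic motion switch to $u_+$ at time $0$ and to $u_-$ at time $h_+$. Its period is $T=h_++h_-$, and $h_\pm>\tau$. Put

$$\sigma_0=-\dot z(0)/\Delta>0,\qquad \sigma_1=\dot z(h_+)/\Delta>0,\qquad b=e^{-B\tau}e_1.$$

The monodromy matrix is

$$\Phi=e^{Bh_-}(I-\sigma_1^{-1}be_n^{\top})\,e^{Bh_+}(I-\sigma_0^{-1}be_n^{\top}).$$

It fixes $\dot x(-0)$ and induces the derivative of the return map on the quotient. Hence $\det(\lambda I-\Phi)=(\lambda-1)\det(\lambda I-DP)$.

For $s>0$ put $\lambda=e^{sT}$, and introduce the $T$-periodic function

$$q_s(t)=\sum_{j\in\mathbb Z}e^{-s(t+jT)}g(t+jT)=\frac1T\sum_{l\in\mathbb Z}K\!\left(s+\frac{2\pi \mathrm i l}{T}\right)e^{2\pi \mathrm i lt/T}. \tag{I.4}$$

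Evaluate the determinant of

$$\begin{pmatrix}\lambda I-e^{BT}&-e^{BT}b&-e^{Bh_-}b\\ e_n^{\top}&\sigma_0&0\\ e_n^{\top}e^{Bh_+}&g(h_+)&\sigma_1\end{pmatrix}$$

in two ways, by eliminating either the lower $2\times2$ block or the upper block. This gives

$$\sigma_0\sigma_1(\lambda-1)\det(\lambda I-DP)=\chi(s)\prod_{i=1}^n(\lambda-e^{-a_iT}), \tag{I.5}$$

$$\chi(s)=[\sigma_0+q_s(0)][\sigma_1+q_s(0)]-q_s(h_+)q_s(h_-).$$

Thus $\det(I-DP)$ is a positive multiple of $\lim_{s\downarrow0}(s+a_n)\chi(s)/s$. This holds both for $a_n>0$ and for $a_n=0$.

The function $F_s(t)=q_s(t)-q_s(t-h_+)$ has no constant Fourier term, so it is analytic at $s=0$. Comparing Fourier series, and using $-K'/K=\tau+\sum_i(p+a_i)^{-1}$, we obtain

$$\Delta F_0=\dot z,\qquad -\Delta\,\partial_sF_s|_{s=0}=\Psi:=\tau\dot z+\sum_{i=1}^n\psi_i. \tag{I.6}$$

Here $\psi_i$ is the periodic solution, with zero mean, of $\dot\psi_i+a_i\psi_i=\dot z$.

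The functions $E_0=\sigma_0+F_s(0)$ and $E_1=\sigma_1-F_s(h_+)$ vanish at $s=0$, and

$$\chi=E_0\,q_s(h_+)+E_1\,q_s(h_-)+E_0E_1.$$

Let $\bar q=\lim_{s\downarrow0}(s+a_n)q_s$. This is the positive function $a_nq_0$ if $a_n>0$, and a positive constant if $a_n=0$. The required limit equals

$$\frac{\bar q(h_-)}{\Delta}\,[\Psi(h_+)-r\Psi(0)],\qquad r=\frac{\bar q(h_+)}{\bar q(h_-)}. \tag{I.7}$$

We first bound $r$. The function $g$ is the convolution of $e^{-a_it}$ with the nonnegative response of the remaining links. So $e^{a_it}g(t)$ is nondecreasing, and therefore $e^{a_it}\bar q(t)$ is too. Also $\bar q(h_\pm)\ge\bar q(0)$, by (I.6) and the signs of $\dot z(0)$ and $\dot z(h_+)$. Hence

$$\bar q(h_\pm)\ge\bar q(0)\ge e^{-a_ih_\pm}\bar q(-h_\pm)=e^{-a_ih_\pm}\bar q(h_\mp),$$

that is,

$$e^{-a_ih_+}\le r\le e^{a_ih_-}\qquad\text{for every }i. \tag{I.8}$$

Now let $a_i>0$. Since $z<\kappa$ on $(0,h_+)$, integration by parts gives

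$$\psi_i(h_+)-e^{-a_ih_+}\psi_i(0)=2\kappa e^{-a_ih_+}+a_i\int_0^{h_+}e^{-a_i(h_+-t)}(\kappa-z)\,dt>0.$$

The other part of the period gives, in the same way, $\psi_i(0)<e^{-a_ih_-}\psi_i(h_+)$. The expression $\psi_i(h_+)-r\psi_i(0)$ is affine in $r$ and positive at both ends of the interval (I.8). It is therefore positive.

If $a_n=0$, then $r=1$, and the term for $i=n$ equals $2\kappa\ge0$. The dead time contributes $\tau\Delta(\sigma_1+r\sigma_0)\ge0$. Since $a_1>0$, the quantity (I.7) is strictly positive. ∎

### d) Conclusion of the proof

If $\kappa+\tau>0$, let $S=\Sigma_+$.

If $\kappa=\tau=0$, then $n\ge3$, and we must stay away from the vertex $x=0$. In (I.3) we have $t\dot\phi_j/\phi_j=n-j+O(t)$. Using $z(h)=0$, we find

$$-h\dot z(h)=\sum_{j=1}^{n-1}x_j\phi_j(h)\,(j+O(h)).$$

Hence there is an $h_0>0$ such that $|\dot z(h)|\ge\frac32x_{n-1}$ whenever $h\le h_0$. The set where $h\ge h_0$ is $\{x\in\Sigma_+:z(h_0)\ge0\}$. It is compact and does not contain $0$, so on it $|\dot z(h)|\ge c_0>0$. Since $\dot z=x_{n-1}$ at a switching,

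$$|(P_+x)_{n-1}|\ge\min\left(\tfrac32x_{n-1},\,c_0\right).$$

The same holds for $P_-$. In this case let $S=\{x\in\Sigma_+:x_{n-1}\ge\varepsilon\}$, with any sufficiently small $\varepsilon>0$.

In both cases $S$ is a compact convex body with a least and a greatest element, and $P$ maps it into its interior. The indices of the fixed points of such a map sum to $1$. By Lemma 3 each index is $+1$, so there is exactly one fixed point $x^*$.

The iterates of the least element increase, and those of the greatest element decrease. Both sequences converge to fixed points, hence to $x^*$. All other orbits lie between them and also converge to $x^*$.

Let $\lambda_0$ be the Perron root of the positive matrix $DP(x^*)$, with eigenvector $v>0$. By Lemma 3, $\lambda_0\ne1$. If $\lambda_0>1$, then $P(x^*+\eta v)\ge x^*+\eta v$ for small $\eta>0$. The iterates of this point would be nondecreasing and could not converge to $x^*$. So $\lambda_0<1$.

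The states at the switchings, and the intervals between switchings, therefore converge geometrically. Summing the deviations of the intervals gives the phase $\theta$ and the estimate (3).

Finally, suppose the motion starts from rest, with constant prehistory $u_0$ and, say, relay position $u_+$. Then $u_0=Qz(0)<u_+$. The state does not move until time $\tau$, and afterwards $\dot x=(u_+-u_0)G(t-\tau)>0$. The first switching is thus slow. Theorem 1 is proved.

## APPENDIX II. Proof of Theorem 2

### a) Exclusion of tangencies

Let $O_k$ be the set of initial vectors whose first $k$ switchings are transversal. As $n\ge2$, the step response of (1) is continuously differentiable on the whole axis. Therefore $O_k$ is open, and $t_1,\dots,t_k$ are $C^1$ functions on it.

For initial vectors in a bounded set, $x_1,\dots,x_{n-1}$ remain uniformly bounded, and $|z|=\kappa$ at the switchings. By (A) there is a constant $H$ such that

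$$t_{k+1}-t_k\le H. \tag{II.1}$$

From now on, $v$ and $v'$ are the variations with initial values $(1,\dots,1)$ and $(1,2,\dots,n)$. Let $\Pi$ be the plane spanned by these two vectors. Initially $m_{ij}=j-i>0$. By the rules of Appendix I, all minors stay positive, except that $m_{on}$ vanishes at the instant when $o$ is emitted. In particular $m_{n-1,n}>0$, so the gradient of $z(t)$ with respect to $x(0)$ never vanishes.

For $x(0)\in O_k$, freeze the relay after $t_k$. The equation saying that $z(t)$ equals the next switching level can be solved locally for one coordinate of $x(0)$, as a $C^1$ function of $t$ and the other coordinates. Tangencies correspond to critical points of this function of $t$. The one-dimensional Sard theorem and Fubini's theorem show that $O_k\setminus O_{k+1}$ has measure zero.

By Lemma 2, a slow switching is followed by one at which all $\dot x_i$ are nonzero. So the set in Theorem 2 is open. It remains to show that the Borel set $E$ of vectors in $\bigcap_kO_k$ with no slow switching has measure zero.

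### b) Two switching instants determine a point of the plane

**Lemma 4.** *On the intersection of $O_{k+1}$ with any plane parallel to $\Pi$, the map $x(0)\mapsto(t_k,t_{k+1})$, $k\ge1$, is one-to-one.*

*Proof.* Suppose two distinct motions $x,\hat x$ have the same $t_k$ and $t_{k+1}$. Put $d=x-\hat x$ and $\delta=u-\hat u$. The string of the difference consists of the values $\delta(t-\vartheta)$, $0<\vartheta<\tau$, in order of increasing $\vartheta$, followed by $d_1(t),\dots,d_n(t)$. At $t=0$ it has at most one sign change, and $d\ne0$. We claim that for $0<t\le t_{k+1}$:

(∗) The string has at most one sign change. If $d_n=0$, then it has none, and $d_{n-1}\ne0$.

We proceed along the maximal intervals $(\alpha,\beta)$ on which $\delta$ is constant. At $\alpha$ the string has at most one sign change, and $d(\alpha)\ne0$.

Suppose $\delta$ jumps to $+\Delta$ at $\alpha$. Then either $z=-\kappa\le\hat z$ or $\hat z=\kappa\ge z$, so $d_n(\alpha)\le0$. Equality is possible only if $\kappa=0$ and the relays switch simultaneously in opposite directions. In that case $d_{n-1}(\alpha)=\dot d_n(\alpha)<0$. Either way, the last nonzero entry of the string is negative.

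Interchanging the motions if necessary, we may therefore assume in all cases that $\delta\ge0$ on $(\alpha,\beta)$, and that at $\alpha$ no negative entry precedes a positive one.

On $[\alpha,\beta]$, a nonnegative initial segment of the string stays nonnegative. Moreover, if $d_j(t)>0$, then from time $t$ on, all preceding entries are nonnegative and $d_j$ stays positive. This follows by induction on $j$. Either $d_j(\alpha)>0$, or the input of link $j$ was positive at some earlier time in the interval. In the second case, all entries preceding $d_j$ have been nonnegative since that time. This proves the first assertion of (∗).

Now let $d_n(t)=0$, with $\alpha<t\le\beta$. If $d_{n-1}$ was positive somewhere in $[\alpha,t]$, the second assertion follows from the preceding paragraph. Otherwise $e^{a_nt}d_n$ is nonincreasing on $[\alpha,t]$. It is nonpositive at $\alpha$, since a positive $d_n$ would stay positive. Hence $d_n\equiv0$ on $[\alpha,t]$. By (2), $d\equiv0$ there, contrary to $d(\alpha)\ne0$. So (∗) holds.

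At $t_k$ we have $d_n=0$. The string is then of one sign, with $d_{n-1}\ne0$. Since $\delta=0$ on $(t_k,t_{k+1})$, it follows that $d_n(t_{k+1})\ne0$. This contradicts the simultaneous switching at $t_{k+1}$. ∎

### c) Growth of the Jacobian

Let $W_k$ be the absolute value of the Jacobian of the map in Lemma 4, taken with respect to the basis $v(0),v'(0)$.

**Lemma 5.** *At each point of $E$, $W_k$ grows at least exponentially in $k$.*

*Proof.* **Step 1: the first link.** For all large $k$, we have $t_k>\tau$, and

$$u_-<a_1x_1<u_+ \tag{II.2}$$

holds from $t_k$ on. Once (II.2) holds it persists, so it is enough to show that it is reached.

Suppose $t_k\to\infty$ and (II.2) never holds. Then $a_1x_1$ stays on one side of the interval. By (A), $z$ eventually stays beyond one switching level, which is impossible.

Suppose instead that $t_k\to t_\infty<\infty$. Then $\kappa=0$. Also $\tau=0$, because otherwise $z$ would be piecewise analytic up to $t_\infty$. Applying Rolle's theorem successively to $e^{a_it}x_i$ gives $x(t)\to0$, and (II.2) follows.

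Put $w=\dot x$. For $t>\tau$ it obeys the rules for a variation, with pulses $\pm\Delta$. Let $\epsilon_k$ be the sign of pulse $k$, continued alternately to all integers. By (II.2), $w_1$ always has the sign of the last pulse to have arrived.

Let $r_k=|w_1(t_k+\tau+0)|$ and $\ell=e^{-a_1H}$. For large $k$ we have $0<r_k<\Delta$ and

$$r_{k+1}=\Delta-e^{-a_1(t_{k+1}-t_k)}r_k\le\Delta-\ell r_k.$$

So $\min(r_k,r_{k+1})\le\Delta/(1+\ell)$, and

$$r_kr_{k+1}\le\Delta^2/(1+\ell). \tag{II.3}$$

**Step 2: labels.** We attach an integer label $b_i$ to each entry of the string of $w$. Labels will be nonincreasing along the string, and a nonzero entry will have sign $\epsilon_{b_i}$.

Pulse $k$ has label $k$, and $w_1$ has the label of the last pulse to have arrived. At one late instant when all $w_i\ne0$, choose the other labels arbitrarily subject to these requirements. Afterwards, whenever $w_i$ vanishes for some $i\ge2$, it takes the label that $w_{i-1}$ has just after that instant.

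The zeros are isolated, because $w$ is piecewise analytic and $w_1\ne0$. Just after a zero, $w_i$ has the sign of $w_{i-1}$. So the requirements are preserved, and each $b_i$ is nondecreasing in time.

At $t_k$, $w_n$ has sign $\epsilon_{k-1}$. Hence $k-b_n(t_k)$ is positive and odd. It is nonincreasing in $k$, because $b_n$ changes between successive switchings. So for some $k_0$ and some odd $N$,

$$b_n(t_k)=k-N\qquad(k\ge k_0). \tag{II.4}$$

If $N=1$, then just before $t_k$ all labels equal $k-1$ and no pulse is pending. The switching would be slow. Therefore $N\ge3$.

After $t_{k_0}$, neighboring labels differ by at most one. Indeed, a skipped label could never reappear, whereas by (II.4) every integer above the current $b_n$ later becomes the label of $w_n$.

**Step 3: a lower bound for the minors.** Put $\rho_k=1$ for $k\le k_0$, and $\rho_k=\rho_{k-N}\Delta/r_k$ for $k>k_0$. By (II.3),

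$$\rho_k\rho_{k+1}\ge(1+\ell)\,\rho_{k-N}\rho_{k+1-N}\qquad(k>k_0). \tag{II.5}$$

Give link $i$ the weight $y_i=\rho_{b_i}|w_i|$, and give pending pulse $k$ the weight $\rho_kr_k$. Between events the weights are continuous, since labels change only at zeros. Neighbors with different labels have opposite signs. Thus $\dot y_1=-a_1y_1$, and almost everywhere

$$\dot y_i\le-a_iy_i+\mathbf 1[b_{i-1}=b_i]\,y_{i-1}\qquad(2\le i\le n). \tag{II.6}$$

Put $\mu_{ij}=y_iy_j\,\mathbf 1[b_i\not\equiv b_j \pmod N]$. At some instant between $t_{k_0}$ and $t_{k_0+1}$, choose $c>0$ so that

$$m_{ij}\ge c\,\mu_{ij}\quad\text{whenever $i$ precedes $j$}. \tag{II.7}$$

This inequality persists, for the following reasons.

- Between events, $\mu$ is continuous. By (II.6) it satisfies (I.1) with $\le$ in place of equality.
- At the emission of pulse $k$, we have $b_n\equiv k \pmod N$ and $\gamma_ky_n=\rho_{k-N}\Delta=\rho_kr_k$. So $\mu_{oj}=\gamma_k\mu_{jn}$, which is the rule for $m$.
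- At an arrival, entry 1 takes the label and the weight of the pulse, and its new minors are at least those of the pulse.

Fix $k>k_0$ and consider the variation

$$\zeta(t)=v(t)\,v'_n(t_k)-v'(t)\,v_n(t_k).$$

At $t_k$ its entries are $m_{jn}\ge0$, and the pulse it emits there is zero. By (II.7), the inequality

$$\zeta_j(t)\ge c\,y_n(t_k)\,y_j(t)\,\mathbf 1[b_j(t)\not\equiv k\pmod N]$$

holds at $t_k$. By (II.6) and the same argument at arrivals, it holds up to $t_{k+1}$. There $b_n=k+1-N\not\equiv k \pmod N$. Consequently

$$W_k=\frac{|\zeta_n(t_{k+1})|}{|w_n(t_k)\,w_n(t_{k+1})|}\ge c\,\rho_{k-N}\,\rho_{k+1-N},$$

and (II.5) completes the proof. ∎

### d) Conclusion of the proof

Let $C$ be a bounded open subset of a plane parallel to $\Pi$. By Lemma 4 and (II.1),

$$\int_{C\cap O_{k+1}}W_k\le H^2(k+1)^2.$$

By Lemma 5, $W_k/(k+1)^2\to\infty$ at every point of $C\cap E$. Fatou's lemma shows that $C\cap E$ has zero area. By Fubini's theorem, $E$ has measure zero. Theorem 2 is proved.

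## APPENDIX III. Proof of Theorem 3

### a) The frequency of the basic cycle

Let $\xi(h)$ be the state of the antiperiodic response at the end of the positive half-wave. Put $Z(h)=\xi_n(h)=-\operatorname{Im}J(\pi/h)$. This function is continuous and less than $U/Q$, where $U/0=\infty$. It tends to $0$ as $h\to0$, and to $U/Q$ as $h\to\infty$. Let $h^*=\pi/\omega^*$, so that $Z>0$ on $(h^*,\infty)$.

Call a positive $h\ge h^*$ *good* if $h\ge\tau$ and $B\xi(h)+Ue_1\ge0$. This is a closed condition.

For good $h$, apply Lemma 2 with hysteresis $Z(h)$. It applies because $\xi_1>0$ when $\tau=0$. The antiperiodic response reaches $-Z(h)$ after time $h$, so $h$ is the root in that lemma. Hence $h>\tau$, and all components of $B\xi(h)+Ue_1$ are positive. Goodness is thus also an open condition.

Large $h$ are good. For a link with $a_i>0$,

$$(B\xi+Ue_1)_i=2U\sum_{j\ge1}(-1)^{j-1}G_i(jh-\tau),$$

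and the first term dominates. For an integrator, the component equals $\xi_{n-1}$, which has a positive limit.

So every positive $h\ge h^*$ is good. The antiperiodic response is then a periodic motion with slow switchings for the relay with hysteresis $Z(h)$. If $n=2$ and $\tau=0$, an ideal relay has no self-oscillation, so $h^*=0$. In every case, therefore, (A) and (B) hold for this auxiliary relay, and the response is its basic cycle.

If $\kappa>0$, the equation $Z(h)=\kappa$ has a root in $(h^*,\infty)$. By Theorem 1 this root is unique there and gives the basic cycle. If $\kappa=0$, uniqueness implies that the basic cycle is invariant under $x\mapsto-x$. So $Z$ has a positive zero, and its largest zero $h^*$ gives the basic cycle. This proves a).

### b) Stability of simple forced oscillations

A simple oscillation coincides, up to a time shift, with the antiperiodic response, and $h\ge h^*$. As just shown, $h>\tau$, and $\dot z<0$ at the switching to $+U$. The half-period map, followed by a change of sign, has derivative

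$$\Phi(\gamma)=-e^{Bh}(I-\gamma\,be_n^{\top}),\qquad \gamma=\frac{2U}{\dot f+|\dot z|}>0,$$

where $b=e^{-B\tau}e_1$.

The value $\gamma_0=2U/|\dot z|$ corresponds to the basic cycle of the auxiliary relay. By Theorem 1, $\Phi(\gamma_0)$ has the simple eigenvalue $1$, and its other eigenvalues lie inside the unit circle. The eigenvalues of $\Phi(0)$ are $-e^{-a_ih}$. Also, $\det(\lambda I-\Phi(\gamma))$ is affine in $\gamma$.

Suppose $\dot f>0$, so that $0<\gamma<\gamma_0$. For real $\lambda$ with $|\lambda|\ge1$, the quantity $\lambda^{-n}\det(\lambda I-\Phi)$ is nonnegative at $\gamma=0$ and at $\gamma=\gamma_0$, and does not vanish at both. So no such $\lambda$ is an eigenvalue of $\Phi(\gamma)$.

By the rules for minors in Appendix I, the second compound matrix of $\Phi(\gamma)$ has the form $C_0+\gamma C_1$, with $C_0,C_1\ge0$. Its spectral radius is therefore at most its value at $\gamma_0$, which is less than $1$. A nonreal eigenvalue $\lambda$ of $\Phi(\gamma)$ gives the eigenvalue $|\lambda|^2$ of the compound, so $|\lambda|<1$. The oscillation is exponentially stable.

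If $\dot f<0$, then $\gamma>\gamma_0$ and $\det(I-\Phi(\gamma))<0$. There is then a real eigenvalue greater than $1$. This proves b).

### c) The threshold of entrainment

At a switching to $-U$ near the basic cycle, record the input phase $\vartheta$ modulo $2\pi$ and the coordinates $x_1,\dots,x_{n-1}$. Let $\vartheta',x'$ be their values at the next switching, and put $F(\vartheta,x)=(\vartheta'-\pi,-x')$. By symmetry, the iterates of this smooth map describe the whole motion.

For $A=0$ and $\omega=\omega_0$, the circle $x=x^*$ consists of fixed points. By Theorem 1 it is exponentially attracting. We use the persistence theorem for such circles [19]. After a small smooth perturbation there is a $C^1$-close invariant circle. It attracts a neighborhood independent of the perturbation, and each orbit in that neighborhood is asymptotic to an orbit on the circle.

On the perturbed circle, $F$ is a diffeomorphism close to the identity. The unforced motion enters the attracted neighborhood after finitely many transversal switchings. For small $\varepsilon$, so does the forced motion.

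The fixed points of $F$ near the circle correspond exactly to the solutions of

$$Z(\pi/\omega)=\kappa+A\sin\vartheta.$$

Extra switchings are excluded by closeness to the basic cycle. Thus fixed points exist if and only if $A\ge A_{cr}(\omega)$.

If they exist, every orbit of the orientation-preserving circle map converges to one of them. The output then tends to a $2\pi/\omega$-periodic function.

If they do not exist, the small quantity $\vartheta'-\pi-\vartheta$ has constant sign on the circle and is bounded away from zero. Then $t_{k+2}-t_k$ cannot tend to $2\pi/\omega$, as convergence to a $2\pi/\omega$-periodic output near the basic cycle would require. Theorem 3 is proved.

## LITERATURE CITED

[1] Ya.Z. Tsypkin, "Frequency characteristics of relay servo systems," Automation and Remote Control 20, 12 (1959).

[2] Ya.Z. Tsypkin, Relay Control Systems (Cambridge University Press, 1984).

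[3] K.J. Åström and T. Hägglund, "Automatic tuning of simple regulators with specifications on phase and amplitude margins," Automatica 20 (1984).

[4] K.J. Åström, "Oscillations in systems with relay feedback," in: Adaptive Control, Filtering, and Signal Processing (Springer, 1995).

[5] K.H. Johansson, A. Rantzer and K.J. Åström, "Fast switches in relay feedback systems," Automatica 35 (1999).

[6] E. Fridman, L. Fridman and E. Shustin, "Steady modes in relay control systems with time delay and periodic disturbances," J. Dyn. Syst. Meas. Control 122 (2000).

[7] S.P. Hastings, "On the uniqueness and global asymptotic stability of periodic solutions for a third order system," Rocky Mountain J. Math. 7 (1977).

[8] A. Megretski, "Global stability of oscillations induced by a relay feedback," IFAC Proceedings Volumes 29 (1996).

[9] M. Rabi, "Relay self-oscillations for second order, stable, nonminimum phase plants," IEEE Trans. Automat. Control 66 (2021).

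[10] J.M. Gonçalves, A. Megretski and M.A. Dahleh, "Global stability of relay feedback systems," IEEE Trans. Automat. Control 46 (2001).

[11] K. Tong, C. Grussler and M.S. Chong, "Unimodal self-oscillations and their sign-symmetry for discrete-time relay feedback systems with dead zone," arXiv:2603.15393 (2026).

[12] J. Mallet-Paret and H.L. Smith, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems," J. Dynam. Differential Equations 2 (1990).

[13] J. Mallet-Paret and G.R. Sell, "The Poincaré–Bendixson theorem for monotone cyclic feedback systems with delay," J. Differential Equations 125 (1996).

[14] L. Glass and J.S. Pasternack, "Stable oscillations in mathematical models of biological control systems," J. Math. Biol. 6 (1978); E. Farcot and J.-L. Gouzé, "Periodic solutions of piecewise affine gene network models with non uniform decay rates: the case of a negative feedback loop," Acta Biotheoretica 57 (2009).

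[15] B. Schwarz, "Totally positive differential systems," Pacific J. Math. 32 (1970).

[16] X. Xie, "Uniqueness and stability of slowly oscillating periodic solutions of delay equations with bounded nonlinearity," J. Dynam. Differential Equations 3 (1991).

[17] J. Mallet-Paret and H.-O. Walther, "Rapid oscillations are rare in scalar systems governed by monotone negative feedback with a time lag," preprint (1994).

[18] S. Karlin and J. McGregor, "Coincidence probabilities," Pacific J. Math. 9 (1959).

[19] K. Nipp and D. Stoffer, Invariant Manifolds in Discrete and Continuous Dynamical Systems (European Mathematical Society, 2013).
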